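# CENSORING SLOWS ITERATED SELF-CORRECTION OF SURVIVAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional self-correction (CoSC) recalibrates a survival model by composing its conditional cumulative distribution function (CDF) with a kernel estimate of a calibration map. Without censoring, one step attains the rate $n^{-2/(4+p)}$ in $p$ covariates, up to logarithms. With censoring the step must be repeated, and we show that repetition loses this rate. If any positive censoring probability is allowed, CoSC with a common deterministic bandwidth and $n^{o(1)}$ steps has worst-case uniform error at least $n^{-1/(2+p)-o(1)}$. The bound holds for bounded event densities with any fixed number of bounded derivatives in the covariates, and it accounts for reuse of the calibration set. An upper bound shows that the exponent $1/(2+p)$ is sharp in the limit of light censoring. The attainable exponent therefore jumps at zero censoring. The loss arises because the first correction turns oscillation in time into oscillation in the covariates, which later kernel averages miss.

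## 1 INTRODUCTION

Post-hoc calibration repairs a fitted survival model using held-out data. Anonymous (2027) propose CoSC, which estimates a covariate-dependent map from the D-calibration criterion (Haider et al., 2020) and composes it with the fitted CDF. They give two guarantees. With exact maps, the error contracts geometrically under censoring. With estimated maps, a single map is accurate to order $n^{-2/(4+p)}$, up to logarithms.

These guarantees suggest that logarithmically many estimated steps should recover the true CDF at the rate $n^{-2/(4+p)}$. The authors do not claim this. They use one step in their experiments and identify error propagation as an obstacle to using more. We show that the two guarantees cannot be combined under smoothness assumptions on the covariates alone.

This paper makes three contributions.

1. We prove a finite-sample lower bound of $n^{-1/(2+p)-o(1)}$ on the worst-case uniform error, for every common deterministic bandwidth and every stopping rule using $n^{o(1)}$ steps. At the usual bandwidth the bound is $n^{-1/(4+p)-o(1)}$, the square root of the one-map rate.
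2. We show that, for a short logarithmic number of steps, reselecting the bandwidth from the data within a logarithmic factor of the usual one does not remove the loss.
3. We prove an upper bound for CoSC whose exponent tends to $1/(2+p)$ as the censoring bound tends to zero. The loss is specific to the procedure, since a classical local iteration retains the rate $n^{-2/(4+p)}$ on the same class.

All proofs appear in the appendices.

## 2 RELATED WORK

**Recalibration by composition.** Kuleshov et al. (2018) compose a forecast with the distribution of its probability integral transform. Qi et al. (2024) give a related correction for censored data. Dey et al. (2022) let the map depend on covariates and bound the error of one uncensored step. Veraverbeke et al. (2014) adjust responses for location and scale before kernel smoothing. We know of no earlier finite-sample analysis of repeated covariate-dependent correction.

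**Self-consistency.** The exact iteration is that of Efron (1967). Bacak (2026) proves convergence of its sample version to the Kaplan–Meier estimator before the last observed time. The kernel-weighted Kaplan–Meier estimator is due to Beran (1981), and Dabrowska (1989) gives its uniform rates. Theorem 3(ii) below is a finite-step version of this classical theory, included for comparison.

**Iterated smoothing.** For sufficiently smooth targets, iteration usually raises the order of a smoother. Examples are transformation density estimators (Ruppert & Cline, 1994) and boosting (Bühlmann & Yu, 2003). In our setting the order falls from two to one. The mechanism resembles phase mixing in kinetic theory (Mouhot & Villani, 2011). Our proof tracks a kernel calibration error of the type used by Kumar et al. (2018), and Lemma 2 uses the concave–convex argument of Yuille & Rangarajan (2003).

## 3 BACKGROUND ON SELF-CORRECTION

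### 3.1 Data and assumptions

We observe $n$ independent copies $(z_j,y_j,\delta_j)$ of $(Z,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=\mathbb I(T\le C)$. CoSC uses times only through the fitted CDF, which is continuous and strictly increasing. We therefore measure time on its probability scale, so that $\hat F^{(0)}_z(t)=t$ on $[0,1]$.

Let $F_z$ and $G_z$ be the conditional CDFs of $T$ and $C$, and let $Q^a_z(t)=\mathbb P(Y\le t,\delta=a\mid Z=z)$. Fix integers $p\ge1$ and $m\ge3$. For $\alpha\in[0,1)$ and $\gamma\in[0,1/4]$, the class $\mathcal P_\alpha(\gamma)$ consists of the laws satisfying the following conditions.

- **A.1.** $Z$ is uniform on $\mathcal Z=[0,1]^p$, and $T$ and $C$ are independent given $Z$.
- **A.2.** $F_z$ has a density $f_z:[0,1]\to[1/2,3/2]$ with $|f_z(t)-f_z(s)|\le|t-s|^\alpha$.
- **A.3.** $G_z$ is continuous, with $G_z(0)=0$ and $G_z(1)\le\gamma$. The remaining subjects are never censored.
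- **A.4.** For each $t$, the functions $F_z(t)$, $G_z(t)$, $Q_z^0(t)$ and $Q_z^1(t)$ are constant in $z$ outside $[1/4,3/4]^p$. Their partial derivatives in $z$ of orders $1,\dots,m$ are bounded by one.

For $\alpha=0$, no smoothness in time is imposed. The constancy in A.4 excludes boundary bias, and we use no dimension reduction. Neither effect is therefore responsible for our lower bounds.

The source requires $G_z$ to have full support. Our examples can be given this property while changing the law of the sample by $O(1/n)$ in total variation. It suffices to add a full-support component of mass $n^{-2}$ and to place the remaining mass far enough in the tail.

### 3.2 The procedure

Let $K(s)$ be the Laplacian kernel $e^{-\|s\|}$ or the Gaussian kernel $e^{-\|s\|^2}$. The weights $w_j(z)\propto K((z-z_j)/h)$ sum to one. Define
$$q(x;u,1)=\mathbb I(u\le x),\qquad q(x;u,0)=\frac{(x-u)_+}{1-u}.$$
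CoSC computes the *scores* $u_j^{(k)}=\hat F^{(k)}_{z_j}(y_j)$ and updates
$$\hat H_z^{(k)}(x)=\sum_j w_j(z)\,q(x;u_j^{(k)},\delta_j),\qquad \hat F_z^{(k+1)}=\hat H_z^{(k)}\circ\hat F_z^{(k)}. \tag{1}$$
As in the source, every step uses the same sample. We write
$$b=\min(h,1),\qquad N=nb^p,\qquad \sigma=\sqrt{(\log n)/N}.$$
The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken over $(z,t)\in\mathcal Z\times[0,1]$.

## 4 LIMITS OF ITERATED SELF-CORRECTION

### 4.1 Lower bounds

**Theorem 1 (Common bandwidth).** *Fix $\alpha\in[0,1)$ and $\gamma\in(0,1/4]$. There are $c_1,C_1,n_0>0$ such that, for all $n\ge n_0$, $h>0$ and integers $J\ge1$, some law in $\mathcal P_\alpha(\gamma)$ gives*
$$\min_{1\le k\le J}\|\hat F^{(k)}-F\|_\infty\ \ge\ \frac{c_1}{(J\log n)^{C_1}}\Big\{b^{1+\alpha}+(1+N)^{-1/2}\Big\}$$
*with probability at least $c_1$. Under this law, $C$ is independent of $(T,Z)$.*

The minimum over $k$ covers every stopping rule, including one that knows $F$. For $J=n^{o(1)}$, the right side is at least
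$$n^{-(1+\alpha)/(2+2\alpha+p)-o(1)}$$
for every $h$. This is polynomially larger than $n^{-2/(4+p)}$ for every $\alpha<1$, regardless of $m$.

The censored example in Theorem 1 has censoring probability of order $J^{-6}$. The next result keeps this probability bounded away from zero and allows bandwidth reselection, but covers fewer steps.

**Theorem 2 (Reselected bandwidths).** *Fix $\alpha\in[0,1)$ and $0<\nu<(1-\alpha)/(4+p)$, and put $h_n=n^{-1/(4+p)}$. There is $c_2>0$ such that, for every $\gamma\in(0,1/4]$ and all sufficiently large $n$, some law in $\mathcal P_\alpha(\gamma)$ with $G_z(1)\ge\gamma/2$ has the following property. With probability at least $1-2/n$, every sequence of bandwidths in $[h_n/\log n,\,h_n\log n]$ gives*
$$\min_{1\le k\le c_2\log n}\|\hat F^{(k)}-F\|_2\ \ge\ n^{-(1+\alpha)/(4+p)-\nu}.$$

The constant $c_2$ does not depend on $\gamma$. For small $\gamma$, this range therefore contains enough steps for the exact iteration to reach error $1/n$.

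### 4.2 Upper bounds

For a nondecreasing $\Phi:[0,1]\to[0,1]$ and $s\le t$, let $\rho_\Phi(s,t)=(1-\Phi(t))/(1-\Phi(s))$, with $0/0=1$. The exact correction is
$$\mathcal T_z\Phi(t)=Q_z^1(t)+\int_{[0,t]}\{1-\rho_\Phi(s,t)\}\,dQ_z^0(s).$$
Let $\hat{\mathcal T}_z$ be the same operator with $Q_z^a(t)$ replaced by $\sum_jw_j(z)\mathbb I(y_j\le t,\delta_j=a)$.

The *anchored* iteration is $\tilde F_z^{(k+1)}=\hat{\mathcal T}_z\tilde F_z^{(k)}$, started from $\hat F_z^{(0)}$. It scores every neighbor with the correction at the query $z$, whereas CoSC scores each neighbor with that neighbor's own correction. It is Efron's iteration for Beran's estimator, and it agrees with CoSC at $k=1$.

**Theorem 3 (Attainable rates).** *Consider any law in $\mathcal P_0(\gamma)$, with $n$ sufficiently large, $h\le1$ and $N\ge\log^2n$. With probability at least $1-2/n$, for all $k\ge1$,*

*(i)* $\ \|\hat F^{(k)}-F\|_\infty\le(2\gamma)^k+C_2\,5^k(h\log n+\sigma)$,

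*(ii)* $\ \|\tilde F^{(k)}-F\|_\infty\le(2\gamma)^k+C_2(h^2+\sigma)$,

*where $C_2$ depends only on $p$.*

Call $r$ attainable if CoSC, with some common deterministic bandwidth and some stopping rule using between $1$ and $n^{o(1)}$ steps, has uniform error at most $n^{-r}$ with probability tending to one uniformly over $\mathcal P_0(\gamma)$. Let $r(\gamma)$ be the supremum of the attainable exponents.

**Corollary 1 (A jump at zero censoring).** *We have $r(0)\ge 2/(4+p)$. For $0<\gamma\le1/4$,*
$$\frac{\log\{1/(2\gamma)\}}{\log\{5/(2\gamma)\}}\cdot\frac1{2+p}\ \le\ r(\gamma)\ \le\ \frac1{2+p}.$$
*In particular, $\lim_{\gamma\downarrow0}r(\gamma)=1/(2+p)<r(0)$.*

### 4.3 Why the rate is lost

**The example.** The fitted model has two errors. One is smooth, depends on $z$, and affects the hazard only before the main censoring period. The other is a ripple in time, with wavelength of order $\eta$ and the same phase at every $z$.

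The first step removes the smooth error and leaves a fraction $G(t)$ of the ripple. It also shifts the probability scale by an amount that depends on $z$. On the new scale, the phase of the ripple changes with $z$ at a rate of order $1/\eta$. If $\eta$ is somewhat smaller than $h$, later kernel averages cancel the ripple and leave it uncorrected. A bounded density permits a ripple of height nearly $\eta$, so the bias is nearly $h$ rather than $h^2$.

**Reuse of the sample.** The maps in (1) are discontinuous and depend on the scores that they move. A direct perturbation bound grows exponentially in $k$, which suffices for Theorem 2 but not for Theorem 1. Appendix C obtains a polynomial bound from an energy that the event updates almost never increase by more than $O(N^{-2})$.

## 5 CONCLUSION

Smoothness of the initial calibration map is not inherited uniformly by later maps. Within the regime of Theorem 1, this prevents iterated CoSC from retaining its one-map rate under censoring. Anchoring the iteration at the query restores that rate.

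Several cases remain open. We do not treat arbitrary bandwidth schedules, and Theorem 1 becomes uninformative for a sufficiently large polynomial number of steps. The bounds in Corollary 1 meet only as $\gamma\downarrow0$. Our examples vary with $n$ and have oscillating densities, so they do not exclude the faster rate for densities that are uniformly Lipschitz in time.

# APPENDIX

## A PRELIMINARIES

From now on, $c$ and $C$ denote positive constants that depend only on $p,m,\alpha$ unless stated otherwise, and $n$ is sufficiently large. Put
$$\varepsilon=h^2+\sigma,\qquad \kappa(z,z')=b^{-p}K\Big(\frac{z-z'}h\Big),\qquad d(z)=\frac1n\sum_j\kappa(z,z_j).$$
Write $\kappa_{ij}=\kappa(z_i,z_j)$. The kernel $\kappa$ is nonnegative and positive definite, and $\kappa_{ii}/n=1/N$.

**Cells.** Divide $\mathcal Z$ into $\lceil1/b\rceil^p$ congruent cubes, called cells. Their side length lies in $[b/2,b]$. If weights $e_i\ge0$ at points $a_i$ total at most $L$ in each cell, the decay of $K$ gives
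$$\sup_z\sum_ie_i\,\kappa(z,a_i)\le CLb^{-p}. \tag{2}$$
With unit weights, this bounds the row sums, and hence the operator norm, of the matrix $(\kappa(a_i,a_j))$.

Call the design *regular* if every cell contains between $cN$ and $CN$ observations. When $N\ge\log^2n$, Chernoff's bound shows that this has probability at least $1-1/n$. A regular design satisfies $c\le d(z)\le C$ and $w_j(z)\le C/N$. It also satisfies $w_j(z)\ge c/N$ whenever $z$ and $z_j$ share a cell.

The next lemma is of a standard type (Einmahl & Mason, 2005). Let $\bar w(z,\cdot)$ be $\kappa(z,\cdot)$ normalized to integrate to one on $\mathcal Z$.

**Lemma 1.** *Let $(z_j,x_j,\delta_j)$ be i.i.d., with $z_j$ uniform and $x_j$ atomless. With probability at least $1-1/n$,*
$$\Big|\sum_jw_j(z)g(x_j)\mathbb I(\delta_j=a)-\int\bar w(z,z')\,\mathbb E[g(x_1)\mathbb I(\delta_1=a)\mid z_1=z']\,dz'\Big|\le C\sigma$$
*for all $z$, all $a$, all monotone $[0,1]$-valued $g$, and all $h\le1$ with $N\ge\log^2n$. If $x_j=y_j$ and A.4 holds, the integral is within $Ch^2$ of $\int g\,dQ^a_z$.*

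*Proof.* A monotone $g$ is a mixture of indicators of half-lines, so it suffices to take $g=\mathbb I(\cdot\le x)$. The variables $\kappa(z,z_j)\mathbb I(x_j\le x,\delta_j=a)$ are bounded by $h^{-p}$ and have variance at most $Ch^{-p}$. By Bernstein's inequality, their average is within $C\sigma$ of its mean except with probability $n^{-L}$, for any prescribed $L$ and suitable $C$.

Apply a union bound over a polynomial grid of $(z,h)$ and, at each grid point, $n+1$ values of $x$ that divide the mean into equal increments. Monotonicity extends the bound to all $x$. It extends to all $(z,h)$ because $\kappa$ is $n^C$-Lipschitz in these variables. The same bound applies to $d(z)$, whose mean is at least $c$, so we may take the ratio.

For the last claim, extend $Q_z^a(x)$ as a constant outside $\mathcal Z$. Symmetry and Taylor's theorem give $\int_{\mathbb R^p}\kappa(z,z')\{Q^a_{z'}(x)-Q^a_z(x)\}\,dz'=O(h^2)$. For $z'\notin\mathcal Z$ the integrand vanishes unless $\|z-z'\|\ge1/4$, so that part is also $O(h^2)$. ∎

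**The exact correction.** For strictly increasing $\Phi$,
$$\mathcal T_z\Phi(t)=\mathbb E[q(\Phi(t);\Phi(Y),\delta)\mid Z=z],$$
and $\hat{\mathcal T}_z\Phi(t)$ is the corresponding weighted average. For any nondecreasing $\Phi$, substituting $dQ^0_z=(1-F_z)\,dG_z$ and $Q^0_z+Q^1_z=1-(1-F_z)(1-G_z)$ in the definition gives the identity of Anonymous (2027, Appendix B.1):
$$\mathcal T_z\Phi(t)-F_z(t)=G_z(t)(\Phi-F_z)(t)-\int_0^t(\Phi-F_z)(s)\,\rho_\Phi(s,t)\,dG_z(s). \tag{3}$$
Since $\rho_\Phi(s,t)\in[0,1]$ is monotone in $s$, equation (3) and Lemma 1 yield
$$\sup_t|\mathcal T_z\Phi-F_z|\le2\gamma\sup_t|\Phi-F_z|,\qquad \sup_t|\hat{\mathcal T}_z\Phi-\mathcal T_z\Phi|\le C\varepsilon. \tag{4}$$

Finally, $\sup_x|q(x;u,0)-q(x;u',0)|=|u-u'|/(1-\min(u,u'))$. Hence
$$|q(x;u,0)-q(x';u',0)|\le\frac{|x-x'|+|u-u'|}{1-u'}. \tag{5}$$
Censored scores stay below one, because each contributes zero to its own update.

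## B PROOF OF THEOREM 3

Part (ii) follows by iterating (4), since $2\gamma\le1/2$.

For part (i), let $F_z^{(k)}$ be the exact iterates. By (4), $\|F^{(k)}-F\|_\infty\le(2\gamma)^k$. For $k\ge1$, the function $F_z^{(k)}-Q_z^1$ is nondecreasing, so $F_z^{(k)}$ is strictly increasing. Also $1-F^{(k)}_z\ge(1-F_z)(1-G_z)$, which gives
$$\int\frac{dQ_z^0}{1-F_z^{(k)}}\le\frac\gamma{1-\gamma}\le\frac13. \tag{6}$$

By A.4, $\sup_t|\mathcal T_z\Phi-\mathcal T_{z'}\Phi|\le C\|z-z'\|$ for every $\Phi$. Let $L_k=\sup_t|F_z^{(k)}-F_{z'}^{(k)}|$. Then $L_1\le C\|z-z'\|$, and (5) and (6) give $L_{k+1}\le\frac23L_k+C\|z-z'\|$. Thus $L_k\le C\|z-z'\|$ for all $k$.

Let $D_k=\|\hat F^{(k)}-F^{(k)}\|_\infty$, so that $D_1\le C\varepsilon$. Fix $z$, $t$ and $k\ge1$, and put $\Phi=F_z^{(k)}$. We compare $\hat F_z^{(k+1)}(t)$ with $\hat{\mathcal T}_z\Phi(t)$ term by term. On a regular design, observations farther than $2h\log n$ from $z$ have total weight at most $C/n$. The others satisfy
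$$|u_j^{(k)}-\Phi(y_j)|+|\hat F_z^{(k)}(t)-\Phi(t)|\le\lambda:=2D_k+Ch\log n.$$

Their event terms differ only if $|\Phi(y_j)-\Phi(t)|\le\lambda$. This condition defines an interval of $Q_z^1$-mass at most $2\lambda$. Their censored terms differ by at most $\min\{1,\lambda/(1-\Phi(y_j))\}$, which is monotone in $y_j$. Lemma 1, (4) and (6) now give
$$D_{k+1}\le2\lambda+\lambda/3+C\varepsilon\le5D_k+C(h\log n+\sigma).$$
Iterating proves (i). ∎

## C STABILITY UNDER REUSE OF THE SAMPLE

For functions $r_1,\dots,r_n$ on $[0,1]$, define the seminorm
$$|r|_\kappa^2=\frac1{n^2}\sum_{i,j}\kappa_{ij}\int_0^1r_i(x)r_j(x)\,dx.$$
The *energy* of a score vector $u$ is $\mathcal E(u)=|r|_\kappa^2$, where $r_j(x)=q(x;u_j,\delta_j)-x$. Let $\hat H_z$ be the map built from $u$. Then
$$d(z)\{\hat H_z(x)-x\}=\frac1n\sum_j\kappa(z,z_j)r_j(x). \tag{7}$$

**Lemma 2 (Descent).** *Suppose that the event scores are distinct. Let $v_i=\hat H_{z_i}(u_i)-u_i$, and obtain $u'$ by adding $v_i$ to the event scores only. Then*
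$$\mathcal E(u')\le\mathcal E(u)-\frac1n\sum_{i:\delta_i=1}\Big\{d(z_i)v_i^2-\frac{v_i}N\Big\}.$$

*Proof.* Let $I$ index the events, and put $P_i(x)=\sum_j\kappa_{ij}x-\sum_{j\notin I}\kappa_{ij}q(x;u_j,0)$. As a function of the event scores,
$$n^2\mathcal E=\sum_{i,j\in I}\kappa_{ij}\{1-\max(u_i,u_j)\}-2\sum_{i\in I}\int_{u_i}^1P_i(x)\,dx+\text{constant}.$$
The first sum is concave, and it is differentiable when the scores are distinct. The slope of $P_i$ is at most $nd(z_i)$. By (7), the derivative of the whole expression in $u_i$ is
$$\kappa_{ii}-2\sum_{j\in I}\kappa_{ij}\mathbb I(u_j\le u_i)+2P_i(u_i)=\kappa_{ii}-2nd(z_i)v_i.$$
The increase in $n^2\mathcal E$ is therefore at most $\sum_{i\in I}[\{\kappa_{ii}-2nd(z_i)v_i\}v_i+nd(z_i)v_i^2]$. ∎

**Lemma 3 (Envelopes).** *For a cell $B$, let $V_B(x)=\sup_{z\in B}|\hat H_z(x)-x|$. On a regular design, $b^p\sum_B\int_0^1V_B^2\le C\mathcal E(u)$.*

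*Proof.* Fix $x$ and choose a point $a_B$ in each cell. Let $s_B$ be the value of (7) at $a_B$, and let $e(x)=n^{-2}\sum_{i,j}\kappa_{ij}r_i(x)r_j(x)$. The Cauchy–Schwarz inequality for $\kappa$, followed by (2), gives
$$\Big(\sum_Bs_B^2\Big)^2\le e(x)\sum_{B,B'}\kappa(a_B,a_{B'})s_Bs_{B'}\le Cb^{-p}e(x)\sum_Bs_B^2.$$
Use $d\ge c$, take the supremum over the points $a_B$, and integrate in $x$. ∎

The next lemma controls compositions without a continuity assumption.

**Lemma 4 (Composition).** *For $1\le k\le J$ and $z\in B$, let $H_z^k:[0,1]\to[0,1]$ be nondecreasing, with $|H_z^k(x)-x|\le V_k(x)$. Put*
$$\Xi(t)=\sup_{z\in B}\,\max_{k\le J}|H_z^k\circ\cdots\circ H_z^1(t)-t|.$$
*If $\omega\le1$ and a measure $\pi$ on $[0,1]$ satisfies $\pi(I)\le L(|I|+\omega)$ for every interval $I$, then*
$$\int\Xi^2\,d\pi\le2L\omega^2+24LJ^3\sum_k\int_0^1V_k^2.$$

*Proof.* Let $V=\max_kV_k$ and $S_\lambda=\{x:V(x)\ge\lambda/(2J)\}$. Suppose that a trajectory starting at $t$ passes above $t+\lambda$. Its upward steps cover $[t,t+\lambda]$, so one step covers a subinterval of length $\lambda/J$. By monotonicity, the map at that step moves every point in the lower half of this subinterval upward by at least $\lambda/(2J)$. Downward trajectories are symmetric. Thus
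$$\Xi(t)>\lambda\quad\Longrightarrow\quad|S_\lambda\cap[t-\lambda,t+\lambda]|\ge\lambda/(2J).$$

For $\lambda\ge\omega$, Fubini's theorem gives
$$\frac\lambda{2J}\,\pi(\Xi>\lambda)\le\int_{S_\lambda}\pi([x-\lambda,x+\lambda])\,dx\le3L\lambda|S_\lambda|.$$
Consequently,
$$\int\Xi^2d\pi\le2L\omega^2+6LJ\int_0^\infty2\lambda|S_\lambda|\,d\lambda=2L\omega^2+24LJ^3\int_0^1V^2.\qquad∎$$

**Proposition 1 (Polynomial stability).** *Suppose that the design is regular, that $J\le\sqrt N$ and $N^{-1/2}\le\omega\le1$, and that the event scores are distinct at every step. Suppose that the following hold at step $k_0$, for every interval $I$.*

1. *$\mathcal E(u^{(k_0)})\le\omega^2$.*
2. *All censored scores are at most $9/10$. Each cell contains at most $L\gamma_0N$ censored observations, of which at most $LN(|I|+\omega)$ have scores in $I$.*
3. *$|\{t:\hat F_z^{(k_0)}(t)\in I\}|\le L(|I|+\omega)$ for every $z$.*

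*If $\gamma_0J^6\le c$, then $\|\hat F^{(k)}-\hat F^{(k_0)}\|_2\le CJ^2\omega$ for $k_0\le k\le k_0+J$. Here $c$ and $C$ may also depend on $L$.*

*Proof.* Let $k$ range over $k_0,\dots,k_0+J$. Put $e_k=\mathcal E(u^{(k)})^{1/2}$, $\bar e=\max(\omega,\max_ke_k)$, and $\xi_j=\max_k|u_j^{(k)}-u_j^{(k_0)}|$.

In each cell, apply Lemma 4 to the measure with mass $1/N$ at each censored score of step $k_0$. Summing over cells and using Lemma 3 gives
$$\frac1n\sum_{j:\delta_j=0}\xi_j^2\le CJ^4\bar e^2.$$

Split each update by moving the event scores first and the censored scores second. By Lemma 2 and $d\ge c$, the first move increases $\mathcal E$ by at most $C/N^2$. By (5), applied twice with $u'=u_j^{(k_0)}$, the second move changes each censored $r_j$ by at most $20\xi_j$ at every $x$.

By (2), the kernel matrix of the censored observations has norm at most $C\gamma_0n$. The second change therefore has squared seminorm at most $C\gamma_0J^4\bar e^2$. Hence
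$$e_{k+1}\le e_k+C/N+C\sqrt{\gamma_0}\,J^2\bar e.$$
Summing gives $\bar e\le\omega+CJ/N+C\sqrt{\gamma_0}J^3\bar e$. The hypotheses now imply $\bar e\le C\omega$.

Finally, for each $z$, apply Lemma 4 to the law of $\hat F_z^{(k_0)}(t)$ with $t$ uniform. Integrating in $z$ and using Lemma 3 gives $\|\hat F^{(k)}-\hat F^{(k_0)}\|_2^2\le CJ^4\omega^2$. ∎

## D THE EXAMPLE

### D.1 Construction

Write $z^1$ for the first coordinate of $z$. Fix smooth functions as follows.

- $\chi$ and $\psi$ are nonzero, with compact supports in $(2/5,3/5)^p$ and $(1/2,2/3)$, respectively.
- $\varphi$ has compact support in $(1/4,3/4)^p$ and equals $z^1$ on $[2/5,3/5]^p$.
- $\beta(0)=0$, and $\beta(t)=1-t$ for $t\ge1/4$.

For $\zeta,\eta\in(0,1]$ and $\gamma_0\in(0,\gamma/2]$, define
$$\bar F_z(t)=t+\theta\varphi(z)\beta(t),\qquad W_z(t)=\theta\zeta\eta^{1+\alpha}\chi(z)\psi(t)\sin(t/\eta),\qquad F_z=\bar F_z+W_z.$$

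Censoring is independent of $(T,Z)$, with $G=G_0+G_1$. The part $G_0$ spreads mass $\gamma_0$ uniformly over $[1/4,3/4]$. The part $G_1$ spreads mass $n^{-1/2}$ uniformly over $[0,n^{-2}]$, and serves only to exclude ties. Put
$$R_z=F_z-G_0W_z,\qquad A=\gamma_0\zeta\eta^{1+\alpha},\qquad \mu_z(x)=\mathbb E[q(x;R_z(Y),\delta)\mid Z=z]-x.$$
We will show that CoSC stalls near $R$.

The function $f_z-1$, its $z$-derivatives up to order $m$, and its $\alpha$-Hölder constant are $O(\theta)$, uniformly in the parameters. We can thus fix $\theta=\theta(p,m,\alpha)>0$ so that this law belongs to $\mathcal P_\alpha(\gamma)$ for large $n$ and $R_z$ has density in $[1/2,3/2]$.

**Lemma 5.** *For $\eta\le c$ and $h\le1$,*

*(a) $\|R-F\|_2\ge cA$;*

*(b) $|\mathcal T_z\hat F^{(0)}_z-R_z|\le C(\eta^2+n^{-1/2})$;*

*(c) $|\mu_z(x)|\le CA$ and $\big|\int\kappa(z,z')\mu_{z'}(x)\,dz'\big|\le CA(\zeta+\eta/h)$.*

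*Proof.* Part (a) holds because $G_0\ge\gamma_0/2$ on the support of $\psi$, and $\int\psi^2\sin^2(t/\eta)\,dt\to\frac12\int\psi^2$ as $\eta\to0$.

For (b), use (3) with $\Phi(t)=t$, so that $\Phi-F_z=-\theta\varphi\beta-W_z$. The part $G_1$ contributes $O(n^{-1/2})$. In the contribution of $G_0$, the terms containing $\beta$ cancel, since $\beta(s)=1-s$ on its support. What remains is
$$-G_0(t)W_z(t)+\int_0^tW_z(s)\frac{1-t}{1-s}\,dG_0(s).$$
One integration by parts bounds the integral by $C\eta^2$.

For (c), equation (3) with $\Phi=R_z$ gives
$$\mu_z(R_z(t))=\{1-G(t)\}G_0(t)W_z(t)+\int_0^tG_0(s)W_z(s)\frac{1-R_z(t)}{1-R_z(s)}\,dG(s).$$
On the support of $\psi$, we have $dG=2\gamma_0\,ds$, and $1/(1-R_z)$ has bounded derivative. Integration by parts therefore bounds the integral by $CA\eta$. Thus
$$\mu_z(R_z(t))=Ag(z,t)\sin(t/\eta)+O(A\eta),\qquad g=\theta(1-G)(G_0/\gamma_0)\chi\psi,$$
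where $g$ and its first derivatives are bounded. This proves the first bound.

Fix $x$ and let $\bar t(z)=\bar F_z^{-1}(x)$. Since $|R_z^{-1}(x)-\bar t(z)|\le C\zeta\eta$,
$$\mu_z(x)=Ag(z,\bar t(z))\sin(\bar t(z)/\eta)+O\{A(\zeta+\eta)\}.$$
On the support of $g(z,\bar t(z))$, we have $1-\bar t=(1-x)/(1-\theta z^1)$. There $|\partial_1\bar t|\ge\theta/3$ and $|\partial_1^2\bar t|\le C$. Integrate by parts in the first coordinate and use $\int|\partial_1\kappa|\le C/h$. The oscillating term contributes at most $CA\eta/h$, which proves the second bound. ∎

### D.2 Comparison with independent scores

Let $u_j^*=R_{z_j}(y_j)$. The triples $(z_j,u^*_j,\delta_j)$ are i.i.d., and censored observations have $u_j^*\le7/8$. If $|u-u_j^*|\le D$ and $|x'-x|\le D$, then (5) gives
$$|q(x';u,\delta_j)-q(x;u_j^*,\delta_j)|\le\mathbb I(|u_j^*-x|\le2D)+16D. \tag{8}$$

For every interval $I$, we have $\mathbb P(u_j^*\in I\mid z_j)\le C|I|+n^{-1/2}$. Apply Lemma 1 to both $y_j$ and $u_j^*$, and use (4) and Lemma 5(b). With probability at least $1-2/n$, for all $h\in[\eta,1]$ with $N\ge\log^2n$ and all $z$ and $I$,
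$$\|\hat F^{(1)}-R\|_\infty\le C\varepsilon,\qquad\sum_jw_j(z)\mathbb I(u_j^*\in I)\le C(|I|+\sigma). \tag{9}$$

### D.3 Proof of Theorem 2

Take $\gamma_0=\gamma/2$, $\zeta=n^{-\nu/4}$ and $\eta=\zeta h_n/\log n$. For large $n$, we have $A\zeta\ge n^{-\nu}h_n^{1+\alpha}$. Every permitted bandwidth satisfies $\eta/h\le\zeta$ and $\varepsilon\le h_n^2(\log n)^C\le A\zeta$.

Let $D_k=\|\hat F^{(k)}-R\|_\infty$. By (9), $D_1\le CA\zeta$. By (8) and (9), $\hat F_z^{(k+1)}(t)$ is within $C(D_k+\sigma)$ of
$$\sum_jw_j(z)\,q(R_z(t);u_j^*,\delta_j).$$
Since $q$ is monotone in its second argument, Lemmas 1 and 5(c) show that this sum is within $CA\zeta$ of $R_z(t)$. Hence $D_{k+1}\le CD_k+CA\zeta$, with $C$ independent of $\gamma$.

For a small enough $c_2$, it follows that $D_k=o(A)$ uniformly for $k\le c_2\log n$. Lemma 5(a) gives $\|\hat F^{(k)}-F\|_2\ge cA\ge A\zeta$, as required. ∎

### D.4 Absence of ties

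**Lemma 6.** *Fix $h$. Without censoring, the scores are almost surely distinct at every step. In the example, the event scores are distinct at every step with probability at least $1-C/n$.*

*Proof.* Suppose first that there is no censoring. If the scores at one step are distinct, the next scores are $\sum_{j\in S_i}w_j(z_i)$ for sets $S_i$ of distinct sizes. Fix indices $i,l$ and sets $S,S'$ of different sizes, and multiply all covariates by $\lambda>0$. The difference
$$\sum_{j\in S}w_j(z_i)-\sum_{j\in S'}w_j(z_l)$$
is analytic in $\lambda$ and tends to $(|S|-|S'|)/n\ne0$ as $\lambda\to0$. Its zero set therefore meets each ray of $\mathbb R^{np}$ in a countable set, and so has Lebesgue measure zero. Induction on the step proves the first claim.

In the example, $G_1$ ensures that the smallest observed time is censored with probability at least $1-C/n$. Its score is then zero from step one onward, because event scores are always positive. At every step, each event score thus lies above a censored score.

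Fix an event $i$, condition on all data other than $y_i$, and fix the outcomes of all score comparisons before step $k$. By (1), each updated score now depends only on its own previous value and on the censored scores. The other scores at step $k$ therefore do not depend on $y_i$, whereas $u_i^{(k)}$ is affine in $y_i$ with positive slope. There are finitely many comparison patterns, so only finitely many values of $y_i$ produce a tie at step $k$. These values have probability zero. ∎

## E PROOF OF THEOREM 1 AND COROLLARY 1

### E.1 Iteration does not remove sampling error

**Lemma 7.** *Let $F_z(t)=t$, with no censoring. For every $h$, with probability at least $c$,*
$$\inf_{k\ge1}\|\hat F^{(k)}-F\|_\infty\ge c(1+N)^{-1/2}/\log n.$$

*Proof.* The error is at least $\max_i|u_i^{(k)}-y_i|$.

Suppose first that $N<\log^2n$. Let $i$ index the smallest time. This index is independent of the covariates, so $\mathbb E[1/w_i(z_i)]\le1+CN$. With probability at least $1/3$, both $w_i(z_i)\ge c/(1+N)$ and $y_i\le(\log n)/n$ hold. Since $u_i^{(k)}\ge w_i(z_i)$ for all $k\ge1$, the claim follows.

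Now suppose that $N\ge\log^2n$, and condition on a regular design. Put $v_i=u_i^{(1)}-y_i$ and $S=n^{-1}\sum_id(z_i)v_i^2$. Given $y_i$, the variable $v_i$ equals $w_i(z_i)(1-y_i)$ plus a sum of independent centered terms. Therefore
$$\mathbb Ev_i^2\ge\frac16\sum_jw_j(z_i)^2\ge\frac cN,\qquad\mathbb Ev_i^4\le\frac C{N^2}.$$
The Paley–Zygmund inequality gives constants $a_1,a_2>0$ with $\mathbb P(S\ge a_1/N)\ge3a_2$.

Let $\Delta=a_3N^{-1/2}$, with $a_3$ chosen below, and let $\Gamma$ be the squared seminorm of the functions $\mathbb I(|x-y_j|\le\Delta)$. Write $\mathcal E_k=\mathcal E(u^{(k)})$. Independence gives $\mathbb E\mathcal E_0=1/(6N)$ and $\mathbb E\Gamma\le C\Delta^2+2\Delta/N$. By Markov's inequality, for large $n$, with probability at least $a_2$,
$$S\ge a_1/N,\qquad\mathcal E_0\le C/N,\qquad\Gamma\le C\Delta^2,$$
where $C$ does not depend on $a_3$.

On this event, suppose that $\max_i|u_i^{(k)}-y_i|\le\Delta$ for some $k\ge1$. Each $r_j$ has then changed by at most $\mathbb I(|x-y_j|\le\Delta)$. Since $\kappa\ge0$,
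$$\mathcal E_k\ge\mathcal E_0-2\sqrt{\mathcal E_0\Gamma}\ge\mathcal E_0-Ca_3/N.$$
On the other hand, Lemma 6 allows us to sum Lemma 2 over the first $k$ steps. The linear terms telescope, giving
$$\mathcal E_k\le\mathcal E_0-S+\Delta/N\le\mathcal E_0-(a_1-\Delta)/N.$$
These bounds are incompatible when $a_3$ is small enough. ∎

### E.2 Proof of Theorem 1

Let $c_0\in(0,\gamma/2]$ be a small constant. The constants $c,C$ below do not depend on it. Put
$$\zeta=c_0J^{-6},\qquad b_0=\zeta^{5/(1-\alpha)},\qquad\tau=\zeta(\zeta b_0)^m.$$
Thus $\tau$ is a fixed power of $\zeta$, and $\tau\le\zeta^5$.

**Case 1: $N<\log^2n$ or $\sigma>\tau b^{1+\alpha}$.** Here $(1+N)^{-1/2}\ge c\tau b^{1+\alpha}/\log n$, so Lemma 7 proves the theorem.

In the remaining cases, $N\ge\log^2n$ and $\sigma\le\tau b^{1+\alpha}$. In particular $J\le\sqrt N$, and it suffices to bound the error below by $c\tau b^{1+\alpha}$. We work on a regular design with no event ties.

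**Case 2: $b\le b_0$.** Then $h=b$ and $\varepsilon\le2\zeta^5h^{1+\alpha}$. Use the example with $\gamma_0=\zeta$ and $\eta=\zeta h$. This gives
$$A=\zeta^{3+\alpha}h^{1+\alpha},\qquad\varepsilon\le2A\sqrt\zeta.$$
We verify the hypotheses of Proposition 1 with $k_0=1$.

Separating diagonal and off-diagonal terms, and using Lemma 5(c), gives
$$\mathbb E\,\mathcal E(u^*)\le\frac1N+\int_0^1\!\!\iint\kappa(z,z')\mu_z(x)\mu_{z'}(x)\,dz\,dz'\,dx\le CA^2\zeta. \tag{10}$$
By Markov's inequality, $\mathcal E(u^*)\le CA^2\zeta$ with probability at least $9/10$.

By (9), $|u_j^{(1)}-u_j^*|\le C\varepsilon$, and each cell has at most $CN(|I|+\sigma)$ scores $u_j^*$ in any interval $I$. Let $e_j(x)=|q(x;u_j^{(1)},\delta_j)-q(x;u_j^*,\delta_j)|$. By (8), the $e_j(x)$ total at most $CN\varepsilon$ in each cell. Equation (2) then gives $|e|_\kappa\le C\varepsilon$. Hence condition 1 holds with $\omega=CA\sqrt\zeta$.

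The interval bounds in conditions 2 and 3 follow from (9) and $R_z'\ge1/2$. The censored scores are at most $7/8+C\varepsilon\le9/10$ when $c_0$ is small. By Lemma 1, each cell has at most $CN(\zeta+\sigma)\le CN\zeta$ censored observations.

Since $\gamma_0J^6=c_0$, Proposition 1 applies for small $c_0$. With Lemma 5(a) and (9), it gives, for all $1\le k\le J$,
$$\|\hat F^{(k)}-F\|_2\ge cA-CJ^2A\sqrt\zeta\ge(c-C\sqrt{c_0})A\ge cA/2.$$
This holds with probability at least $1/2$, and $A\ge\tau b^{1+\alpha}$.

**Case 3: $b>b_0$.** Put $\ell=\zeta b$ and $A=\ell^m$. Use no censoring, and take
$$F_z(t)=t+\theta A\chi(z)\psi(t)\sin(z^1/\ell).$$
This law belongs to $\mathcal P_\alpha(0)$ for a small fixed $\theta$. When $c_0$ is small, $\|\hat F^{(0)}-F\|_2\ge cA$.

The mean residual at step zero is $\mu_z(x)=F_z(x)-x$. Integration by parts in the first coordinate gives $|\int\kappa(z,z')\mu_{z'}(x)\,dz'|\le CA\ell/b=CA\zeta$. Also $N^{-1/2}\le\tau\le\zeta A$. As in (10), $\mathcal E(u^{(0)})\le CA^2\zeta$ with probability at least $9/10$.

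Apply Proposition 1 with $k_0=0$, $\gamma_0=0$ and $\omega=CA\sqrt\zeta$. With probability at least $1/2$, it gives $\|\hat F^{(k)}-F\|_2\ge cA/2\ge c\tau/2$ for all $k\le J$. Since $\|\cdot\|_\infty\ge\|\cdot\|_2$, the theorem follows. ∎

### E.3 Proof of Corollary 1

Theorem 3(ii), with $\gamma=0$, $k=1$ and $h=n^{-1/(4+p)}$, gives $r(0)\ge2/(4+p)$. For $\gamma>0$, Theorem 1 gives $r(\gamma)\le1/(2+p)$, because $b+(1+nb^p)^{-1/2}\ge cn^{-1/(2+p)}$ for all $b$.

For the remaining inequality, take $h=n^{-1/(2+p)}$ and $k=\lceil\log(1/h)/\log\{5/(2\gamma)\}\rceil$ in Theorem 3(i). The error is then at most $Ch^\vartheta\log n$, where $\vartheta=\log\{1/(2\gamma)\}/\log\{5/(2\gamma)\}$. ∎
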